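\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ipool}{\mathcal{I}^{\mathrm{pool}}_m}
\newcommand{\Imem}{\mathcal{I}^{\mathrm{mem}}_m}
\newcommand{\eM}{e_{\mathrm M}}
\newcommand{\eT}{e_{\mathrm T}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{Active learning of classifiers with Barron regular boundaries under margin conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
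\emergencystretch 3em
\maketitle

\begin{abstract}
Garc\'ia and Petersen showed that a classifier with a piecewise Barron decision boundary can be learned from $m$ random labels with error about $m^{-\gamma/(\gamma+2)}$, if the distribution has margin exponent $\gamma$ and is tube compatible with some exponent $\alpha$. We ask what changes when the learner chooses the points to be labelled. We determine the minimax error, up to logarithms, in every dimension $d\ge2$ and for all $\gamma\ge\alpha$, both for queries from an unlabelled pool and for arbitrary queries. For large $d$ the exponent is $\frac{d+1}{d-1}\cdot\frac{\gamma}{\gamma+2-\alpha}$. Thus the tube exponent, which is absent from the passive rate, determines what is gained by choosing. If the boundary is a single Barron graph, the exponents are different, depend on the query model, and tend to $\min\{1,\gamma/2\}$ as $d\to\infty$. Both limiting rates are attained with constants polynomial in $d$.
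\end{abstract}

\section{Introduction}

In noiseless binary classification one has to identify a set $\Omega\subset X:=[0,1]^d$ from finitely many values of its label function $y$, which is $1$ on $\Omega$ and $-1$ elsewhere. A guess $\hat y$ is judged by its error $\mu(\hat y\ne y)$, where $\mu$ is the unknown distribution of the data. For large $d$ this task is feasible only under assumptions on $\mu$ and on the decision boundary $\partial\Omega$, which we take relative to $X$.

Garc\'ia and Petersen \cite{GP} combined three such assumptions. The first is that $\Omega$ is covered by a few rectangles, in each of which it lies on one side of the graph of a Barron function. The other two are the margin condition and the tube compatibility of \cite{CPV}. Put $k:=d-1$, and write $x^{(i)}\in[0,1]^k$ for $x\in X$ with its $i$-th entry deleted.
\begin{enumerate}
\item[(M)] For all $t>0$, the set $B_t:=\{x\in X:\dist(x,\partial\Omega)\le t\}$ satisfies $\mu(B_t)\le C_2t^\gamma$. The distance is Euclidean.
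\item[(T)] For all $i\le d$, $t\in(0,1]$ and measurable $f:[0,1]^k\to[0,1]$, the tube $\{x\in X:|x_i-f(x^{(i)})|\le t\}$ of width $t$ has $\mu$-measure at most $C_3t^\alpha$.
\end{enumerate}
Under these assumptions, ReLU networks with $N$ neurons approximate the classifier with error $O(N^{-\gamma/2})$, whereas $m$ random labels give error $O(m^{-\gamma/(\gamma+2)}\log m)$ \cite{GP}. The gap between the two exponents has a simple cause: when the margin is strong, few random samples fall near the boundary. It is therefore natural to ask:
\begin{quote}
\emph{How much of the approximation rate can be recovered by a learner that chooses which $m$ points are labelled?}
\end{quote}
The answer turns on two features of the model which do not affect the exponents in \cite{GP}, namely the parameter $\alpha$ and the rectangles. Up to logarithmic factors, we obtain the following.

\begin{enumerate}[label=(\roman*)]
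\item Theorem~\ref{thm:piecewise}. We find the minimax rate for piecewise Barron boundaries, for all $d$ and $\gamma\ge\alpha$. For large $d$ it is
\[
m^{-\frac{d+1}{d-1}\cdot\frac{\gamma}{\gamma+2-\alpha}}.
\]
It is faster than $m^{-1}$ only if $\gamma>d$. Querying arbitrary points is no better than querying points of an unlabelled sample.
\item Theorem~\ref{thm:horizon}. We find the minimax rates when the boundary is a single Barron graph. With arbitrary queries the exponent is $\gamma/k+\min\{1,\gamma/2\}$. With queries from an unlabelled sample there are four regimes, two of which involve $\alpha$. Both exponents tend to $\min\{1,\gamma/2\}$ as $d\to\infty$. Intersecting $\Omega$ with one rectangle, even a known one, lowers this limit to $\gamma/(\gamma+2-\alpha)$.
\item Theorem~\ref{thm:poly}. The two limiting exponents are attained with $m^4$ unlabelled points and with constants that are polynomial in $d$.
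\end{enumerate}

\subsection{Background}

Petersen and Voigtlaender \cite{PV} showed that the Barron class on $[0,1]^k$ has metric entropy $t^{-\rho}$ at accuracy $t$, up to a logarithm, where
\[
\rho:=\frac{2k}{k+2},\qquad\text{that is,}\qquad\frac1\rho=\frac12+\frac1k .
\]
For random labels and $\gamma\ge1$, a lower bound of order $m^{-\gamma/(\gamma+\rho)}$ under (M) was proved in \cite{GP2}, already for a single graph. As $d\to\infty$, its exponent tends to that of the upper bound in \cite{GP}.

Active learning of a H\"older graph was studied by Castro and Nowak \cite{CN}, and by Locatelli, Carpentier and Kpotufe \cite{LCK}, who also allow a margin condition. Their learners may query arbitrary points and run a search along each vertical line of a grid. Barron functions are Lipschitz, so for a single graph this gives the rate $m^{-\gamma/k}$, which degenerates as $d$ grows. Voigtlaender \cite{V} showed that $m$ values determine a Barron function in $L^p$, for Lebesgue measure, with optimal error $m^{-1/\max\{2,p\}-1/k}$ up to logarithms. For $\gamma\ge1$, our rate for a single graph and arbitrary queries is the $\gamma$-th power of this quantity at $p=\gamma$, although our measures need not be comparable with Lebesgue measure. Zhu and Nowak \cite{ZN} analysed active learning with neural networks when the regression function, and not the boundary, is regular.

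That queries from a pool can be much weaker than arbitrary queries is known from halfspaces; see \cite{Das,HY} and, more recently, \cite{Sharma,WD}. We are not aware of earlier work on active learning in the model of \cite{GP}. For piecewise boundaries and large $d$, the best bound we know of was the passive one.

\subsection{Active learners}

A learner receives a \emph{pool} of $N$ independent unlabelled samples from $\mu$, with $N$ as large as it wishes. It then asks for the value of $y$ at no more than $m$ points and returns a measurable $\hat y:X\to\{\pm1\}$. It may randomize, and each query may depend on the earlier answers. A \emph{pool-based} learner may only query points of the pool. A learner with \emph{membership queries} may query any point of $X$. For a class $\mathcal Q$ of pairs $(\Omega,\mu)$, let
\[
\Ipool(\mathcal Q):=\inf_{\text{pool-based learners}}\ \sup_{(\Omega,\mu)\in\mathcal Q}\E\,\mu(\hat y\ne y),
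\]
and define $\Imem(\mathcal Q)\le\Ipool(\mathcal Q)$ in the same way with membership queries.

\subsection{Fourier-analytic Barron space}

Following \cite{Barron,CPV,GP}, let $\mathcal B_C$ be the set of functions $b:[0,1]^k\to[0,1]$ of the form
\begin{equation}\label{eq:barron}
b(z)=c+\int_{\R^k}(e^{i\inner{z,\xi}}-1)F(\xi)\,d\xi,\quad |c|\le C,\quad \int_{\R^k}|F(\xi)|\sup_{z\in[0,1]^k}|\inner{z,\xi}|\,d\xi\le C.
\end{equation}
The supremum lies between $\norm\xi_1/2$ and $\norm\xi_1$. In particular, $b$ is $2C$-Lipschitz for the maximum norm. The results of \cite{GP} hold for a larger class, defined by approximability; we work with \eqref{eq:barron}, as in \cite{GP2,PV}.

\subsubsection{Barron regular boundaries}

A compact set $\Omega\subset X$ belongs to $\mathcal R_{\mathcal B_C}(d,M)$ if it is covered by at most $M$ closed, non-degenerate, axis-parallel rectangles $Q_j\subset X$ with disjoint interiors, such that Lebesgue-almost everywhere on $Q_j$
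\begin{equation}\label{eq:cover}
y=\sign f_j,\qquad f_j(x)=\pm\bigl(x_{i_j}-b_j(x^{(i_j)})\bigr),\qquad b_j\in\mathcal B_C .
\end{equation}
A \emph{horizon set} is a set $\Omega=\{x\in X:x_d\ge b(x^{(d)})\}$ with $b\in\mathcal B_C$. For horizon sets we follow \cite{GP2} and let $\partial\Omega$ be the whole graph of $b$. The graph contains the relative boundary, and equals it if $b>0$.

\section{Main results}

The results are stated in terms of the following parameters.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} Let $d\ge2$, $M\ge1$, $0<\alpha\le1$, $\gamma\ge\alpha$, $C_1\ge1$, $C_2\ge8^\gamma+1$ and $C_3\ge17$. Let $\cP$ be the class of pairs $(\Omega,\mu)$ with $\Omega\in\mathcal R_{\mathcal B_{C_1}}(d,M)$ that satisfy (M) and (T). Let $\cH\subset\cP$ be the corresponding class of horizon sets.
\item\label{P2} With $k=d-1$ and $\rho=2k/(k+2)$, let
\[
\beta_1:=\frac{k+2}{k}\cdot\frac{\gamma}{\gamma+2-\alpha},\quad
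\beta_2:=\frac\gamma k+\frac{\gamma(k-\gamma)}{k\gamma+2(k-\gamma)},\quad
\beta_3:=1+\frac{2\alpha(\gamma-\rho)}{k(2\gamma-\alpha\rho)},
\]
where $\beta_2$ is used only for $\gamma\le k$.
\end{enumerate}
Condition (T) alone gives mass $O(t^\alpha)$ to the $t$-neighbourhood of a Lipschitz graph, so $\gamma\ge\alpha$ is the relevant range. We write $a\lesssim b$ if $a\le cb$, and $a\preceq b$ if $a\le c(\log m)^cb$, where $m\ge3$ and $c$ depends only on the parameters in \ref{P1}. The two-sided versions are $\asymp$ and $\approx$, respectively.

Our first result settles the question for piecewise Barron boundaries.

\begin{theo}\label{thm:piecewise}
With the parameters in \textnormal{\ref{P1}} and \textnormal{\ref{P2}},
\[
\Ipool(\cP)\approx\Imem(\cP)\approx m^{-\beta},\qquad
\beta=\begin{cases}
\max\{\beta_1,\beta_2\},&\gamma<k(1-\alpha/2),\\
1,&k(1-\alpha/2)\le\gamma\le d,\\
\gamma/d,&\gamma\ge d.
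\end{cases}
\]
\end{theo}

Here is the idea of the lower bound for large $d$. A Barron function can carry about $\epsilon^{-2}$ narrow spikes of height $\epsilon$ at random places. We run its graph just outside a face of a rectangle, so that only the tips of the spikes enter the rectangle and belong to $\partial\Omega$. Condition (M) allows mass $\epsilon^\gamma$ on the tips, and (T) allows mass $\epsilon^\alpha$ in the layer where they are hidden. There are then $\epsilon^{-2}\epsilon^{\alpha-\gamma}$ places to inspect before the error drops below $\epsilon^\gamma$.

For the upper bound we cut the cube into about $m$ columns of width $r$. Inside a column, learning reduces to a binary search once the points are ordered by their height above the graph. This order depends only on increments of the Barron function over distance $r$, and these have entropy about $(r/t)^2$ at accuracy $t$. We learn the order from random pairs in a common column, and repeat at finer accuracies on the points that remain undecided.

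When the graph is not cut off by rectangles, the rates improve and the two query models separate.

\begin{theo}\label{thm:horizon}
With the parameters in \textnormal{\ref{P1}} and \textnormal{\ref{P2}},
\[
\Imem(\cH)\approx m^{-\gamma/k-\min\{1,\gamma/2\}}
\qquad\text{and}\qquad
\Ipool(\cH)\approx\begin{cases}
m^{-\gamma/\rho},&\gamma\le\rho,\\
m^{-\beta_3},&\rho\le\gamma\le k,\\
m^{-\beta_1},&k\le\gamma\le k+\alpha,\\
m^{-\gamma/k},&\gamma\ge k+\alpha.
\end{cases}
\]
\end{theo}

Condition (M) now applies along the entire graph. In the pool-based lower bound, each spike is therefore widened into a cone, which keeps the graph away from most of the data. A learner with membership queries could follow the slope of such a cone to its tip, but a pool-based learner sees nothing of it. The lower bounds in both theorems hold even if $\mu$ is known.

So far, the constants and the size of the pool may grow quickly with $d$. The next result avoids this at the price of the terms of order $1/d$ in the exponents.

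\begin{theo}\label{thm:poly}
With the parameters in \textnormal{\ref{P1}} and $m\ge3$, there are pool-based learners that use $m^4$ unlabelled points and at most $m$ labels, and whose expected errors are at most
\[
\Lambda\,m^{-\gamma/(\gamma+2-\alpha)}\log^4m\quad\text{on }\cP,\qquad
\Lambda\,m^{-\min\{1,\gamma/2\}}\log^4m\quad\text{on }\cH .
\]
Here $\Lambda$ is bounded by a polynomial in $d,M,C_1,C_2,C_3$ that depends only on $\gamma$ and $\alpha$.
\end{theo}

\begin{remark}
For $\gamma\le k$, one has $\beta_2>\beta_1$ exactly when $\alpha\bigl(k^2+2(k-\gamma)\bigr)<2\gamma(k-\gamma)$. Hence $\beta_2$ can be ignored if $\alpha\ge1/2$ or $k\ge2\gamma/\alpha$. Letting $d\to\infty$ in Theorems~\ref{thm:piecewise} and~\ref{thm:horizon} shows that the exponents in Theorem~\ref{thm:poly} are the best that hold in all dimensions, for either type of query. In this sense, the approximation exponent $\gamma/2$ of \cite{GP} is a learning exponent for $\cH$ if and only if $\gamma\le2$, and for $\cP$ if and only if $\gamma=\alpha$.
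\end{remark}

These results count labels only. The learners know the parameters in \ref{P1} and search large finite sets, and we have not optimized the logarithms.

Several ingredients of the proofs have a history. Sampling from a shrinking undecided region is the principle of margin-based active learning \cite{BBZ}, and the columns come from \cite{CN}. Ranking followed by a search for a threshold appears in \cite{Xu}, and charging the errors of random pivots to misordered pairs resembles \cite{AM}. Lemma~\ref{lem:osc} uses the Maurey--Barron sampling argument \cite{Barron}. The lower bounds combine hidden points as in \cite{Das,HY} with sums of bumps of small Barron norm as in \cite{PV,V}.

\subsection{Numerical values}

The table evaluates the exponents for $\alpha=1$ and $\gamma=5$ in the three dimensions used in the experiments of \cite{GP}. The passive upper bound of \cite{GP} has exponent $5/7$, or about $0.714$, in each case.
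\begin{center}
\begin{tabular}{lccc}
\hline
&$d=3$&$d=50$&$d=784$\\
\hline
random labels, lower bound of \cite{GP2}&0.833&0.722&0.715\\
$\cP$, either type of query&1.667&0.867&0.835\\
$\cH$, pool-based&2.500&1.016&1.001\\
$\cH$, membership queries&3.500&1.102&1.006\\
\hline
\end{tabular}
\end{center}

\appendix
\section{Appendix}

For $s=2^{-j}$, the \emph{$s$-cubes} are the dyadic cubes of side $s$, taken half-open where needed so that they partition $X$ or $[0,1]^k$. Truncation shows that (T) also holds for real-valued $f$, and it is trivial for $t>1$. We often use that $y$ is constant on every convex subset of $X$ that misses $\partial\Omega$.

\subsection{Auxiliary results}

All exponents come from balancing three quantities. For $n\ge1$, $K\in[1,n]$ and $\sigma\in\{k,\rho\}$, put
\begin{equation}\label{eq:three}
\epsilon_K:=n^{-1/k}K^{-1/2},\quad \eM(K):=\epsilon_K^\gamma,\quad \eT(K):=\frac{\epsilon_K^\alpha K}{n},\quad e_\sigma(K):=\frac{K^{1-\gamma/\sigma}}{n}.
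\end{equation}
Let $K_j:=n^{\kappa_j}$, where
\[
\kappa_1:=\frac{2(k+\alpha-\gamma)}{k(\gamma+2-\alpha)},\qquad
\kappa_2:=\frac{2(k-\gamma)}{k\gamma+2(k-\gamma)},\qquad
\kappa_3:=\frac{\alpha/k}{\gamma/\rho-\alpha/2}.
\]
Since $\gamma\ge\alpha$, we have $\kappa_j\in[0,1]$ in the ranges below, and substitution gives
\begin{equation}\label{eq:balance}
\begin{aligned}
\eM(K_1)&=\eT(K_1)=n^{-\beta_1}&&\text{if }\gamma\le k+\alpha,\\
\eM(K_2)&=e_k(K_2)=n^{-\beta_2}&&\text{if }\gamma\le k,\\
\eT(K_3)&=e_\rho(K_3)=n^{-\beta_3},\\
\eM(K)&=(n/K)^{1-\gamma/k}\,e_\rho(K).
\end{aligned}
\end{equation}

Next we bound the entropy of increments. A \emph{wave} is a function $a(z)=\cos(\inner{\xi,z}+\theta)/\norm\xi_1$ with $\xi\ne0$. It is $1$-Lipschitz for the maximum norm. Let $L$ be the least power of two with $L\ge2C_1$. Let $\mathcal W$ be the set of $b:\R^k\to\R$ for which there is a random wave $a$ with
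\[
b(z)-b(z')=L\,\E[a(z)-a(z')]\qquad\text{for all }z,z'.
\]
This set contains the constants and is invariant under translations and under adding constants. Every $b\in\mathcal B_{C_1}$ extends to an element of $\mathcal W$: take real parts in \eqref{eq:barron}, give $\xi$ the density $\norm\xi_1|F(\xi)|/L$, and split the remaining probability equally between a wave and its negative. Write
\[
\osc_r(g):=\sup\{|g(z)-g(z')|:z,z'\in[0,1]^k,\ \norm{z-z'}_\infty\le r\}.
\]

\begin{lem}\label{lem:osc}
For $0<r\le1$ and $t>0$ there is a finite set $\mathcal G_{r,t}\subset\mathcal W$ such that every $b\in\mathcal W$ satisfies $\osc_r(b-g)\le t$ for some $g\in\mathcal G_{r,t}$. If $t\ge Lr$, then $\mathcal G_{r,t}=\{0\}$. Otherwise, with an absolute constant $c$,
\[
\log|\mathcal G_{r,t}|\le c\,k^2(Lr/t)^2\log^2(eL/t).
\]
\end{lem}

\begin{proof}
The case $t\ge Lr$ is the Lipschitz bound. By scaling, assume $L=1$ and $t<r$. Let $Z$ be a $t/16$-net of $[0,1]^k$ in the maximum norm with $|Z|\le(9/t)^k$. Let $\bar a$ be the mean of $J:=\lceil128(r/t)^2\log(4|Z|^2)\rceil$ independent copies of the wave representing $b$. For $z,z'\in Z$ at distance at most $2r$, Hoeffding's inequality shows that the increment of $b-\bar a$ exceeds $t/4$ in modulus with probability at most $2\exp(-Jt^2/(128r^2))$. So for some realization this happens for no such pair. As $b-\bar a$ is $2$-Lipschitz, $\osc_r(b-\bar a)\le t/2$.

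It remains to find a set of $(c/t^2)^{k+2}$ waves that is $t/2$-dense among all waves for $\osc_1$; the means of $J$ of its elements then form $\mathcal G_{r,t}$. Waves with $\norm\xi_1\ge8/t$ have $\osc_1\le t/4$, so one of them serves for all. For the others write $\xi=\lambda u$ with $\norm u_1=1$ and $\lambda<8/t$. Since $\nabla a=-u\sin(\lambda\inner{u,z}+\theta)$,
\[
\osc_1(a-a')\le\sup_{[0,1]^k}\norm{\nabla a-\nabla a'}_1\le(1+\lambda)\norm{u-u'}_1+|\lambda-\lambda'|+|\theta-\theta'|.
\]
Take nets of accuracy $t^2/54$ for $u$ and $t/6$ for $\lambda$ and $\theta$.
\end{proof}

For dyadic $r$, let $\pi(z)$ be the centre of the $r$-cube containing $z$. If $\osc_r(b-g)\le t$, then for every function $h$
\begin{equation}\label{eq:anchor}
\norm{b-(g-g\circ\pi+h)}_\infty\le t+\norm{b\circ\pi-h}_\infty .
\end{equation}
Let $0<t\le1$. Let $g$ range over $\mathcal G_{r,t/2}$, and $h$ over the functions that are constant on $r$-cubes with values in $\frac t2\Z\cap[0,1]$. Choosing the better of $r=1$ and $r\asymp t^{2/(k+2)}$, we obtain a uniform $t$-net $\mathcal N_t$ of $\mathcal B_{C_1}$ with
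\begin{equation}\label{eq:net}
\log|\mathcal N_t|\le c\,k^2L^2t^{-2}\log^2(eL/t)\qquad\text{and}\qquad\log|\mathcal N_t|\lesssim t^{-\rho}\log^2(e/t).
\end{equation}
The second estimate is known, with a better logarithm \cite{PV}. We also need a standard fact about empirical risk minimization.

\begin{lem}\label{lem:erm}
Let $\mathcal L$ be a finite set of $\{0,1\}$-valued loss functions with means $R(\ell)$, and let $\hat\ell$ minimize the empirical mean $\hat R(\ell)$ over $n$ independent samples. Then $\E R(\hat\ell)\le2\min_\ell R(\ell)+2n^{-1}\log|\mathcal L|$.
\end{lem}

\begin{proof}
Since $\E e^{-\ell}=1-(1-e^{-1})R(\ell)\le e^{-R(\ell)/2}$, we have $\E\exp(n[R(\ell)/2-\hat R(\ell)])\le1$. Jensen's inequality gives $\E\max_\ell[R(\ell)/2-\hat R(\ell)]\le n^{-1}\log|\mathcal L|$. Finally, $\E\hat R(\hat\ell)\le\min_\ell R(\ell)$.
\end{proof}

\subsection{The learners}\label{sec:learners}

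Assume that $m$ is large. Choose a dyadic $r$ such that $n:=r^{-k}\asymp m/\log^2m$. Each learner below makes $\lesssim n\log^2n$ queries, so a suitable choice keeps within the budget, and $n\approx m$. Each learner also has a finest scale $\tau\ge n^{-2}$, which tends to $0$ as $m\to\infty$. All scales are tacitly rounded down to powers of two.

\paragraph{Reduction to the pool.}
Take $N:=\lceil\tau^{-d-4\gamma}\rceil$ and let $\nu$ be the empirical measure of the pool. By (T) and (M), the pool points are almost surely distinct and outside $\partial\Omega$. Summing over the $\tau$-cubes $D$, we have $\E\sum_D|\nu(D)-\mu(D)|\le(\tau^{-d}/N)^{1/2}\le\tau^{2\gamma}$. So, except with probability $\tau^\gamma$,
\begin{equation}\label{eq:good}
\sum\nolimits_D|\nu(D)-\mu(D)|\le\tau^\gamma .
\end{equation}
We fix such a pool. Covering a set by the $\tau$-cubes that meet it, we get for $t\ge\tau$
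\begin{equation}\label{eq:poolM}
\nu(B_t)\le\mu(B_{t+\sqrt d\tau})+\tau^\gamma\lesssim t^\gamma .
\end{equation}
If moreover $\tau\le r$, $g\in\mathcal W$, and $h$ is constant on $r$-cubes, then
\begin{equation}\label{eq:poolT}
\nu\bigl(\{x:|x_i-(g+h)(x^{(i)})|\le t\}\bigr)\le C_3(t+(1+L)\tau)^\alpha+\tau^\gamma\lesssim t^\alpha .
\end{equation}

The learners keep a set $U$ of undecided pool points, initially the whole pool, and assign labels to its points in steps. The \emph{cost} of a step is the expected $\nu$-mass of the points that it labels wrongly. At the end, any remaining points receive the label $-1$, and $\hat y$ is defined on each $\tau$-cube as the majority of the labels assigned there. If a cube misses $\partial\Omega$ and is misclassified, then at least half of its pool points were labelled wrongly. The cubes that meet $\partial\Omega$ lie in $B_{\sqrt d\tau}$. Hence \eqref{eq:good} gives
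\begin{equation}\label{eq:reduction}
\E\,\mu(\hat y\ne y)\lesssim\tau^\gamma+\text{total cost}.
\end{equation}

\paragraph{Bracket steps.}
A \emph{partial classifier} is a map $p:X\to\{-1,0,1\}$; it abstains where it vanishes. A bracket step takes a finite family $\mathcal F$ of these and a threshold $w$. It discards all $p$ with $\nu(p=0)>w$, which needs no labels. It then queries $n$ independent uniform points of $U$ and chooses a remaining $p$ that satisfies $p=-y$ at the fewest of them. Each $x\in U$ with $p(x)\ne0$ receives the label $p(x)$. The new undecided set has mass at most $w$. If $p^*$ is any member of $\mathcal F$ that was not discarded, then by Lemma~\ref{lem:erm}
\begin{equation}\label{eq:bracket}
\text{cost}\le2\nu(p^*=-y)+2\nu(U)\,n^{-1}\log|\mathcal F| .
\end{equation}
For a function $g$ on $[0,1]^k$, let $p_{g,s}(x)$ be the sign of $x_d-g(x^{(d)})$ if this number exceeds $s$ in modulus, and $0$ otherwise. If $\Omega$ is the horizon set of $b$ and $\norm{b-g}_\infty\le s$, then $p_{g,s}$ is never wrong and abstains only in $B_{2s}$.

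\begin{lem}\label{lem:bracket}
Let $\sigma=k$ for the class $\cP$ and $\sigma=\rho$ for $\cH$. Let $\tau\le s_1\le s_0\le1$ and $\nu(U)\preceq s_0^\gamma$. With $\lesssim n\log n$ queries in the pool, one can reduce $U$ to mass $\lesssim s_1^\gamma$ at cost $\preceq\max\{s_0^{\gamma-\sigma},s_1^{\gamma-\sigma}\}/n$.
\end{lem}

\begin{proof}
It suffices to find families $\mathcal F_s$ with $\log|\mathcal F_s|\preceq s^{-\sigma}$, each containing a $p^*$ that is never wrong outside $\partial\Omega$ and abstains only in $B_{cs}$, for a constant $c$. Indeed, we then run bracket steps for $s=s_0,s_0/2,\dots,s_1$, with the thresholds $w\asymp s^\gamma$ supplied by \eqref{eq:poolM}. By \eqref{eq:bracket}, the step at scale $s$ costs $\preceq s^{\gamma-\sigma}/n$.

For $\cH$, take $\mathcal F_s=\{p_{g,s}:g\in\mathcal N_s\}$ and use \eqref{eq:net}.

For $\cP$, define $p^*$ on each $s$-cube as follows. If $y$ is almost everywhere constant on the cube, $p^*$ is that constant; otherwise $p^*=0$. Since $y$ is locally constant outside $\partial\Omega$, this $p^*$ is never wrong there, and it abstains only in $B_{\sqrt ds}$. Let $\Sigma$ be the union of the faces of the $Q_j$ and the zero sets of the $f_j$. It consists of boundedly many Lipschitz graphs, so it meets the closures of $\lesssim s^{-k}$ cubes. If two cubes share a face and their closures miss $\Sigma$, then $p^*$ has the same value on both, by \eqref{eq:cover}. In lexicographic order, consecutive cubes share a face with at most $s^{-k}$ exceptions. So the sequence of values of $p^*$ changes $\lesssim s^{-k}$ times. Let $\mathcal F_s$ consist of all such sequences; then $\log|\mathcal F_s|\lesssim s^{-k}\log(e/s)$.
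\end{proof}

\paragraph{Pivot steps.}
Condition (M) says nothing about the mass near those parts of the graph of $b_j$ that lie just outside $Q_j$. We get around this by translating the pieces slightly. Put $M_0:=(16M+17)^d$. A \emph{chart} is a partition of $X$ into at most $M_0$ boxes $R$, each a union of $\tau$-cubes, together with axes $i_R$ and functions
\[
f_R(x)=\pm\bigl(x_{i_R}-g_R(x^{(i_R)})\bigr),\qquad g_R\in\mathcal W .
\]
Let $E:=B_{(8M+9)\sqrt d\,\tau}$, so that $\nu(E)\lesssim\tau^\gamma$.

\begin{lem}\label{lem:chart}
If $(8M+8)\tau<1$, there is a chart with $y(x)f_R(x)\ge\tau$ for all $R$ and all $x\in R\setminus E$. For $\cH$ one may take the single box $X$ and $f_X(x)=x_d-b(x^{(d)})$.
\end{lem}

\begin{proof}
The claim for $\cH$ is immediate. In general, let $A_i$ consist of $0$, $1$ and the $i$-th coordinates of the corners of the $Q_j$. Call a dyadic interval $I$ of length $\tau$ \emph{clean} if $\bar I+[-\tau,\tau]$ misses $A_i$. At most $4|A_i|\le8M+8$ intervals are not clean. Partition the $i$-th axis into these intervals and the maximal runs of clean intervals, which gives at most $16M+17$ pieces. Give each run the shift $0$. Give each other interval a shift, of size at most $(8M+8)\tau$, that moves it onto a clean interval.

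Taking products gives boxes $R$ with shift vectors $v$. The box $R+v+[-\tau,\tau]^d$ lies in $X$, and it is either contained in one $Q_j$ or disjoint from all of them. Let $x\in R\setminus E$. Then $y$ is equal to $y(x)$ on the closed ball of radius $\tau$ around $x+v$. In the first case, \eqref{eq:cover} and continuity give $y(x)f_j\ge0$ on this ball. Moving by $\tau$ along the axis $i_j$ shows that $y(x)f_j(x+v)\ge\tau$, so we take $f_R:=f_j(\cdot+v)$. In the second case $y(x)=-1$, and we take $f_R(x):=x_1-2$.
\end{proof}

\begin{lem}\label{lem:pivot}
Let $\tau\le t\le Lr$. With $\lesssim n\log n$ queries in the pool, one can replace $U$ by a subset $U'$ at cost
\[
\preceq\tau^\gamma+\nu(U)(r/t)^2/n .
\]
If $t=\tau$, then $U'=\emptyset$. If $\tau\le r$, then $\nu(U')\preceq t^\alpha$. For the class $\cH$ and $t=Lr$, the cost is $\preceq\tau^\gamma$.
\end{lem}

\begin{proof}
For $\cP$, let $\mathcal C$ be the set of all charts whose functions $g_R$ lie in $\mathcal G_{r,t}$. For $\cH$, keep only those with one box, axis $d$ and sign $+$. Lemma~\ref{lem:osc} gives $\log|\mathcal C|\preceq(r/t)^2$, and $|\mathcal C|=1$ for $\cH$ and $t=Lr$.

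An \emph{$i$-column} is a set $\{x\in X:x^{(i)}\in D\}$, where $D$ is one of the $n$ cubes of side $r$ in $[0,1]^k$. Given a chart, call $x$ and $v$ \emph{$i$-comparable} if they lie in the same $i$-column and in the same box $R$, and $i_R=i$. In that case put
\[
\Delta(x,v):=y(v)\bigl(f_R(x)-f_R(v)\bigr).
\]
The chart has loss $1$ on $(i,x,v)$ if $x$ and $v$ are $i$-comparable, $\Delta(x,v)\ge t-\tau$ and $y(x)\ne y(v)$. Otherwise its loss is $0$.

For the chart of Lemma~\ref{lem:chart}, comparable points $x,v\notin E$ with different labels satisfy $\Delta(x,v)\le-2\tau$. Replacing each $g_R$ by its approximation in $\mathcal G_{r,t}$ changes $\Delta$ by at most $t$. Thus some chart in $\mathcal C$ has loss $0$ whenever $x,v\notin E$.

Start with $V:=U$ and $U':=\emptyset$, and repeat the following round while $V\neq\emptyset$.
\begin{enumerate}
\item Draw $n$ independent triples $(i,x,v)$, with $i$ uniform in $\{1,\dots,d\}$, $x$ uniform in $V$, and $v$ uniform among the points of $V$ in the $i$-column of $x$. Query their labels and choose a chart in $\mathcal C$ of least empirical loss.
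\item Draw a new uniform $i$. In each $i$-column that meets $V$, draw a uniform pivot $v\in V$ and query it. Consider the points $x\in V$ that are $i$-comparable with their pivot and have $\Delta(x,v)\ge0$, and remove them from $V$. Those with $\Delta(x,v)\ge t-\tau$ receive the label $y(v)$. The others are put into $U'$.
\end{enumerate}
A round uses at most $3n$ queries. Its cost is $\nu(V)$ times the expected loss of the chosen chart on a fresh triple. Both $x$ and $v$ are uniformly distributed in $V$, so some chart has mean loss at most $2\nu(E)/\nu(V)$. By Lemma~\ref{lem:erm}, the round costs at most
\[
4\nu(E)+2\nu(U)\,n^{-1}\log|\mathcal C| .
\]

We claim that $V$ shrinks geometrically, whichever chart is chosen. Some box $R$ contains at least $|V|/M_0$ points of $V$, and $i=i_R$ with probability $1/d$. Suppose that an $i_R$-column $c$ contains $u_c>0$ points of $V$, of which $a_c$ lie in $R$, and order the latter by $f_R$. If the pivot is the $j$-th of them, then at least $\min\{j,a_c+1-j\}$ points are removed, for either value of its label. These numbers sum over $j$ to at least $a_c^2/4$. By the Cauchy--Schwarz inequality, the expected number of removed points is at least
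\[
\frac1d\sum_c\frac{a_c^2}{4u_c}\ge\frac{(\sum_ca_c)^2}{4d\,|V|}\ge\frac{|V|}{4dM_0^2}.
\]
Stop after $\lceil4dM_0^2\gamma\log(1/\tau)\rceil\lesssim\log n$ rounds. Then $\E\nu(V)\le\tau^\gamma$, and we label $V$ arbitrarily. This proves the bounds on the cost.

If $t=\tau$, nothing is put into $U'$. In general, the points put into $U'$ from one box in one round lie in a set as in \eqref{eq:poolT}, with $g=g_R$ and with $h=v_i-g_R(v^{(i)})$ on the column of the pivot $v$. Hence $\nu(U')\preceq t^\alpha$ if $\tau\le r$.
\end{proof}

Let $K\in[1,n]$ and $\tau\le\epsilon_K=r/\sqrt K$. The \emph{descent to $\epsilon_K$} starts with the whole pool and applies Lemma~\ref{lem:pivot} for $t=Lr,Lr/2,\dots,\epsilon_K$. Each step after the first costs $\preceq\tau^\gamma+t^{\alpha-2}r^2/n$, and this is largest for the last one. So the descent leaves undecided mass $\preceq\epsilon_K^\alpha$, leaves nothing if $\tau=\epsilon_K$, and has
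\begin{equation}\label{eq:descent}
\text{cost}\preceq\begin{cases}\tau^\gamma+\eT(K)&\text{for }\cH,\\ \tau^\gamma+\eT(K)+1/n&\text{for }\cP.\end{cases}
\end{equation}

\subsection{The hard instances}

\begin{lem}\label{lem:probe}
In each of $J$ groups of $P\ge128$ sites, mark one site, uniformly and independently, and let $Z$ be the set of marked sites. Suppose that an adaptive procedure inspects at most $JP/64$ sites for marks and returns a set $G$ of sites. Then $|G\triangle Z|>J/2$ with probability at least $3/4$.
\end{lem}

\begin{proof}
If $|G|\le2J$, inspect all of $G$ as well. In total there are at most $JP/32$ inspections. An inspection in a group that has been inspected at most $P/2$ times finds a new mark with conditional probability at most $2/P$. At most $J/16$ groups are inspected more than $P/2$ times. So the expected number of marks found is at most $J/8$. If $|G\triangle Z|\le J/2$, at least $J/2$ marks are found, and Markov's inequality concludes the proof.
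\end{proof}

\begin{lem}\label{lem:lower}
Take $n=m$ in \eqref{eq:three}. Uniformly in $K\in[1,m]$:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\Imem(\cH)\gtrsim\eM(K)K/m$;
\item $\Imem(\cP)\gtrsim\min\{\eM(K),\eT(K),e_k(K)\}$ if $\gamma\le k$;
\item $\Ipool(\cH)\succeq\min\{\eM(K),\eT(K),e_\rho(K)\}$;
\item $\Imem(\cP)\gtrsim m^{-\max\{1,\gamma/d\}}$.
\end{enumerate}
\end{lem}

\begin{proof}
We treat (a)--(c) together. The constants $c_1,c_2>0$ will be chosen small.

\smallskip\noindent\emph{The sets.}
Let $q:=\lceil K^{1/k}\rceil$, let $p$ be the least power of two with $p^k\ge128m/K$, and in this proof put $r:=1/(4pq)$. Then $q^k\asymp K$, $p^k\asymp m/K$ and $r\asymp m^{-1/k}$. Divide $[0,1]^k$ into the cells $(j+[0,1]^k)/q$, where $j\in\{0,\dots,q-1\}^k$. The sites of cell $j$ are the points
\[
j/q+pr(1,\dots,1)+2ru,\qquad u\in\{1,\dots,p\}^k .
\]
In the maximum norm, sites are at least $2r$ apart and at least $pr$ from the boundary of their cell. Mark a uniform site $Z_j$ in each cell, independently.

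Fix $\varphi\in C_c^\infty((-1,1)^k)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-\frac12,\frac12]^k$. Let $S:=\{1\}$ in cases (a) and (b), and $S:=\{1,2,4,\dots,p\}$ in case (c). With $\delta:=c_1r/(|S|q^{k/2})$, define on cell $j$
\[
b(z):=\frac12-3\delta\,\varphi\Bigl(\frac{z-Z_j}{r}\Bigr)+\delta\sum_{s\in S}s\Bigl(1-\varphi\Bigl(\frac{z-Z_j}{sr}\Bigr)\Bigr).
\]
For small $c_1$ we have $3/8\le b\le1$. In cases (a) and (c), let $\Omega$ be the horizon set of $b$. In case (b), let $\Omega$ be its intersection with the rectangle $Q_1:=[0,1]^k\times[0,\frac12]$.

\smallskip\noindent\emph{The Barron norm.}
All bumps are supported inside their cells, so $b$ has a smooth $1$-periodic extension. For $0<\ell\le pr$, the function $\sum_j\varphi((\cdot-Z_j)/\ell)$ has Fourier coefficients $\ell^k\hat\varphi(\ell\omega)Y_\omega$, where $Y_\omega:=\sum_je^{-2\pi i\inner{\omega,Z_j}}$ and $\omega\in\Z^k$. The variables $Z_j-j/q$ are independent and identically distributed. Hence $Y_\omega$ has variance at most $q^k$, and its mean vanishes unless $\omega\in q\Z^k$. Thus $\E|Y_\omega|\le q^{k/2}$ outside $q\Z^k$, while $|Y_\omega|\le q^k$ always.

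The rapid decay of $\hat\varphi$ gives $\sum_\omega\norm\omega_1\lambda^k|\hat\varphi(\lambda\omega)|\lesssim1/\lambda$ for $0<\lambda\le1$. Using this with $\lambda=\ell$ and with $\lambda=q\ell$,
\[
\E\sum_\omega\norm\omega_1\ell^k|\hat\varphi(\ell\omega)||Y_\omega|\lesssim\frac{q^{k/2}}\ell+\frac{q}{q\ell}\lesssim\frac{q^{k/2}}\ell .
\]
Summing over $\ell=sr$, we find $\E\sum_\omega\norm\omega_1|\hat b(\omega)|\lesssim\delta|S|q^{k/2}/r=c_1$.

Fix a Schwartz function $\Psi$ with $\int e^{i\inner{z,\xi}}\Psi(\xi)\,d\xi=1$ on $[0,1]^k$. The representation in \eqref{eq:barron} holds with $c=b(0)$ and $F=\sum_{\omega\ne0}\hat b(\omega)\Psi(\cdot-2\pi\omega)$, and $\int\norm\xi_1|F|\lesssim\sum_\omega\norm\omega_1|\hat b(\omega)|$. By Markov's inequality, for small $c_1$ we have $b\in\mathcal B_1$ with probability at least $3/4$.

\smallskip\noindent\emph{The measure.}
To each site $z$ attach the cube of side $\delta$ centred at $(z,\frac12-\frac32\delta)$. Let $\mu_1$ be uniform on the union of these site cubes, and let $\mu_0$ be uniform on $[\frac18,\frac14]^d$. Put $\mu:=(1-w)\mu_0+w\mu_1$, where
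\[
w:=c_2\cdot\begin{cases}
\delta^\gamma&\text{in case (a)},\\
\min\{p^k\delta^\gamma,\ \delta^\alpha,\ q^{-\gamma}\}&\text{in case (b)},\\
\min\{p^k\delta^\gamma,\ \delta^\alpha,\ (p\delta)^\gamma\}&\text{in case (c)}.
\end{cases}
\]
This measure does not depend on the marks. By Fubini's theorem, a tube of width $t$ in any direction has $\mu_0$-mass at most $16t^\alpha$ and $\mu_1$-mass at most $\min\{1,2t/\delta\}\le(2t/\delta)^\alpha$. Since $w\le c_2\delta^\alpha$ in all cases, (T) holds.

We check (M) when $b\in\mathcal B_1$. As $\partial\Omega\subset\{x_d\ge3/8\}$, we have $\mu_0(B_t)\le(8t)^\gamma$. It remains to show that $w\mu_1(B_t)\lesssim c_2t^\gamma$. The function $b$ is $2$-Lipschitz, so the distance of a point to its graph is at least a third of the vertical distance. The site cubes lie at heights between $\frac12-2\delta$ and $\frac12-\delta$. Over a marked cube $b=\frac12-3\delta$, and over an unmarked one $b\ge\frac12+\delta$. Hence marked cubes lie in $\Omega$, unmarked cubes lie outside $\Omega$, and $\mu_1(B_t)=0$ for $t<\delta/3$. This settles case (a). Now let $t\ge\delta/3$.

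In case (b), $\partial\Omega\subset\Omega$ lies over the $r$-neighbourhoods of the marked sites. So a site whose cube meets $B_t$ is within $t+2r$ of a marked site. Counting these sites and using $\gamma\le k$,
\[
\mu_1(B_t)\lesssim\min\{1,p^{-k}(1+t/r)^k\}\lesssim p^{-k}+(qt)^\gamma ,
\]
and therefore $w\mu_1(B_t)\lesssim c_2(\delta^\gamma+t^\gamma)\lesssim c_2t^\gamma$.

In case (c), let $x$ lie in an unmarked cube of cell $j$, and put $D:=\norm{x^{(d)}-Z_j}_\infty$. Then $r\le D\le2pr$, so some $s\in S$ satisfies $D/2\le sr\le D$, which gives $b(x^{(d)})\ge\frac12+\delta D/(2r)$. Thus $x\in B_t$ forces $D\le6rt/\delta$, and
\[
\mu_1(B_t)\lesssim\min\{1,t/(p\delta)\}^k .
\]
The right side is at most $(t/(p\delta))^\gamma$ if $\gamma\le k$, and is $\lesssim p^{-k}(t/\delta)^\gamma$ if $\gamma\ge k$. Again $w\mu_1(B_t)\lesssim c_2t^\gamma$. So (M) holds for small $c_2$.

\smallskip\noindent\emph{The error.}
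The pool is independent of the marks, and each query can be answered by inspecting at most one site. In cases (a) and (b) this is because $b(z)$ depends only on whether the site at distance less than $r$ from $z$, if there is one, is marked. In case (c) the queries lie in the support of $\mu$, where $y=1$ exactly on the marked cubes.

Let $G$ be the set of sites on whose cubes $\hat y=1$ on more than half of the volume. Each site in $G\triangle Z$ contributes at least $w/(2(pq)^k)$ to the error. Apply Lemma~\ref{lem:probe} with $J=q^k$ and $P=p^k$. With probability at least $1/2$, we have both $b\in\mathcal B_1$ and an error of at least $w/(4p^k)$. So for some admissible choice of marks the expected error is at least $w/(8p^k)$. Claims (a)--(c) now follow from
\[
p^{-k}\asymp K/m,\qquad\delta\asymp\epsilon_K/|S|,\qquad q^{-1}\asymp K^{-1/k},\qquad p\delta\asymp K^{-1/\rho}/|S|,
\]
together with $|S|\lesssim\log m$.

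\smallskip\noindent\emph{Proof of (d).}
Let $p:=\lceil(128m)^{1/d}\rceil$ and $\delta:=1/(12p)$. Divide $[\frac12,\frac34]^d$ into $p^d$ cubes of side $3\delta$, and take the concentric cubes of side $\delta$ as site cubes. Mark one of them, and let $\Omega=Q_1$ be the concentric closed cube of side $2\delta$, with $b_1=0$. Define $\mu$ as before, with $w:=c_2\min\{1,\delta^{\gamma-d}\}$. The density of $\mu_1$ is at most $12^d$, which gives (T). Moreover $\mu_1(B_t)=0$ for $t<\delta/2$, and $\mu_1(B_t)\lesssim\min\{1,t^d\}$ otherwise, which gives (M). Each query is answered by inspecting at most one site. Lemma~\ref{lem:probe} with $J=1$ and $P=p^d$ yields an expected error $\gtrsim w/p^d\asymp m^{-\max\{1,\gamma/d\}}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:piecewise}}

\emph{Upper bounds.} We use pool-based learners, together with \eqref{eq:balance} and \eqref{eq:reduction}.
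\begin{itemize}
\item Let $\gamma\le k+\alpha$. Take $\tau=\epsilon_{K_1}$ and descend to $\epsilon_{K_1}$. By \eqref{eq:descent}, the error is $\preceq n^{-\min\{1,\beta_1\}}$. Here $\beta_1\ge1$ exactly when $\gamma\ge k(1-\alpha/2)$. The bound $n^{-1}$ persists for $\gamma>k+\alpha$, because (M) remains true when $\gamma$ is decreased.
\item Let $\gamma\le k$. Take $\tau=\epsilon_{K_2}$. Lemma~\ref{lem:bracket} with $s_0=1$ and $s_1=K_2^{-1/k}\ge r\ge\tau$ costs $\preceq e_k(K_2)$ and leaves mass $\lesssim K_2^{-\gamma/k}$. Lemma~\ref{lem:pivot} with $t=\tau$ labels the rest at cost $\preceq\tau^\gamma+K_2^{1-\gamma/k}/n$. The error is $\preceq n^{-\beta_2}$.
\item For any $\gamma$, take $\tau=n^{-1/d}$. Query one pool point in each occupied $\tau$-cube and copy its label to the others. The cost is at most $\nu(B_{\sqrt d\tau})$, so the error is $\lesssim n^{-\gamma/d}$.
\end{itemize}

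\emph{Lower bounds.} For $\gamma\ge k(1-\alpha/2)$, use Lemma~\ref{lem:lower}(d). For smaller $\gamma$, use Lemma~\ref{lem:lower}(b) with $K=\max\{K_1,K_2\}$. The function $\eM$ is decreasing, while $\eT$ and $e_k$ are increasing. By \eqref{eq:balance}, the minimum of the three is therefore $\eM(K)=m^{-\max\{\beta_1,\beta_2\}}$. \qed

\subsection{Proof of Theorem~\ref{thm:horizon}}

\emph{Pool-based learners.} We treat the four regimes in turn, again using \eqref{eq:balance} and \eqref{eq:reduction}.
\begin{itemize}
\item Let $\gamma\le\rho$. Lemma~\ref{lem:bracket} with $s_0=1$ and $s_1=\tau=n^{-1/\rho}$ gives error $\preceq\tau^\gamma+\tau^{\gamma-\rho}/n\asymp n^{-\gamma/\rho}$. The lower bound is Lemma~\ref{lem:lower}(a) with $K=m$.
\item Let $\rho\le\gamma\le k$. Take $\tau=n^{-1/\rho}$ and descend to $\epsilon_{K_3}$. This costs $\preceq\tau^\gamma+\eT(K_3)$ and leaves mass $\preceq\epsilon_{K_3}^\alpha=K_3^{-\gamma/\rho}$. Then apply Lemma~\ref{lem:bracket} with $s_0=K_3^{-1/\rho}$ and $s_1=\tau$, at cost $\preceq e_\rho(K_3)$. Since $\tau^\gamma\le e_\rho(n)\le e_\rho(K_3)$, the error is $\preceq n^{-\beta_3}$. The lower bound is Lemma~\ref{lem:lower}(c) with $K=K_3$, because $\eM\ge e_\rho$ for $\gamma\le k$.
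\item Let $k\le\gamma\le k+\alpha$. The descent to $\tau=\epsilon_{K_1}$ gives error $\preceq n^{-\beta_1}$. The lower bound is Lemma~\ref{lem:lower}(c) with $K=K_1$, because $\eM\le e_\rho$ for $\gamma\ge k$.
\item Let $\gamma\ge k+\alpha$. Lemma~\ref{lem:pivot} with $t=\tau=Lr$ gives error $\preceq n^{-\gamma/k}$. The lower bound is Lemma~\ref{lem:lower}(c) with $K=1$.
\end{itemize}

\emph{Membership queries.} The lower bound is Lemma~\ref{lem:lower}(a) with $K=1$ and with $K=m$. For the upper bound take $\tau=r/\sqrt n$. Bisection on the vertical lines through the centres of the $r$-cubes finds a function $h$ with $\norm{b\circ\pi-h}_\infty\le\tau$, using $\lesssim n\log n$ queries. For $s=Lr,Lr/2,\dots,\tau$, run a bracket step with
\[
\mathcal F_s:=\{p_{g-g\circ\pi+h,\,2s}:g\in\mathcal G_{r,s}\}.
\]
By \eqref{eq:anchor}, one member of $\mathcal F_s$ is never wrong and abstains only in $B_{4s}$, so we may use thresholds $w\asymp s^\gamma$. The first family has one element, and the first step costs nothing. By \eqref{eq:bracket} and Lemma~\ref{lem:osc}, each later step costs $\preceq s^\gamma(r/s)^2/n$. This is largest at one end of the range of $s$, so the error is
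\[
\preceq r^\gamma/n+\tau^\gamma\asymp n^{-\gamma/k-\min\{1,\gamma/2\}} .
\]
\qed

\subsection{Proof of Theorem~\ref{thm:poly}}

Here $\Lambda$ denotes polynomially bounded quantities as in the statement, and may change from line to line. Let $(a,\beta_*):=(\alpha,\gamma/(\gamma+2-\alpha))$ for $\cP$, and $(a,\beta_*):=(\gamma,\min\{1,\gamma/2\})$ for $\cH$. Let $\tau$ be $m^{-\beta_*/\gamma}$ rounded down to a power of two. Then $\tau^{-2}\le4m$ and $1/m\le\Lambda\tau^\gamma$. We may assume that $6dM\tau\le1$ and that $m$ exceeds an absolute constant, since otherwise the claim is trivial.

For $t=1,\frac12,\dots,\tau$ we construct a family $\mathcal F_t$ with $\log|\mathcal F_t|\le\Lambda t^{-2}\log^2m$. It contains a partial classifier $p_t^*$ that is never wrong outside $\partial\Omega$ and satisfies $\mu(p^*_t=0)\le\Lambda t^a$. For $\cH$, take $\{p_{g,t}:g\in\mathcal N_t\}$ and use the first bound in \eqref{eq:net}.

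For $\cP$, a member of $\mathcal F_t$ is given by at most $M$ possibly degenerate rectangles with corners in $t\Z^d\cap X$, each with a function $\tilde f_j(x)=\pm(x_{i_j}-g_j(x^{(i_j)}))$, where $g_j\in\mathcal N_t$. It abstains within distance $t$ of the $2d$ hyperplanes that bound each rectangle, and wherever some $|\tilde f_j|\le t$. At any other point it returns $\sign\tilde f_j$ for the first rectangle containing the point, or $-1$ if there is none. It abstains on at most $(2d+1)M$ tubes of width $t$, so (T) gives the required bound on the mass. Rounding the true rectangles and approximating the $b_j$ gives $p_t^*$.

We add a last family, whose members never abstain. For $\cH$ it consists of the constant $-1$. For $\cP$ it consists of the functions
\[
\bar p(x):=\sign\int_{W_x}p(u)\,du,\qquad W_x:=\{u\in X:\norm{u-x}_\infty\le6dM\tau\},\qquad p\in\mathcal F_\tau,
\]
with $\sign0:=1$. All sides of $W_x$ have length at least $6dM\tau$. So the tubes cover at most a fraction $2(2d+1)/(6d)<1$ of its volume. If $W_x$ misses $\partial\Omega$, then on $W_x$ the function $p^*_\tau$ takes only the values $0$ and $y(x)$, and it takes the second on a set of positive volume. Hence $\bar p^*_\tau(x)=y(x)$, and (M) gives $\mu(\bar p^*_\tau\ne y)\le\Lambda\tau^\gamma$.

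The learner runs bracket steps with these families in order, dividing the labels equally, so that each step has $n\ge m/(\Lambda\log m)$ of them. It defines $\hat y(x)$ as the first non-zero value at $x$ among the chosen partial classifiers. There are at most $\exp(\Lambda m\log^2m)$ partial classifiers and possible outputs. Since $N=m^4$, Hoeffding's inequality shows that, with probability at least $1-1/m$, the measures $\nu$ and $\mu$ differ by at most $\Lambda/m\le\Lambda\tau^\gamma$ on all their error sets and abstention sets.

On this event, thresholds $w=\Lambda t^a$ do not discard $p_t^*$. By \eqref{eq:bracket}, the step at scale $t$ costs at most $\Lambda t^{a-2}m^{-1}\log^3m$. For $\cH$, the last step costs at most the remaining mass $\Lambda\tau^\gamma$. For $\cP$, it costs at most $\Lambda\tau^\gamma+\Lambda\tau^{a-2}m^{-1}\log^3m$, again by \eqref{eq:bracket}. Passing back from $\nu$ to $\mu$,
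\[
\E\,\mu(\hat y\ne y)\le\Lambda\tau^\gamma+\Lambda\,\frac{\log^4m}{m}\max\{1,\tau^{a-2}\}\le\Lambda\,m^{-\beta_*}\log^4m .
\]
\qed

\end{document}
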